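\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Always-Feasible Barrier Certificates with Quadratic Clearance Loss for Collision-Free Connectivity Maintenance in Teams of Double Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composite barrier function is constructed for collision avoidance and connectivity maintenance in teams of double integrators with bounded acceleration and speed. It is centralized, defined by one convex program, smooth where positive, and valid for every team size and every fixed required graph. Let $\ell$ be the braking distance and $D_s$ the safety distance. The barrier certifies every state, below top speed, from which some control keeps a clearance of $C\ell^2/D_s$ in all distance constraints while using a fixed fraction $\lambda<1$ of the available acceleration. The constant $C$ depends only on $\lambda$. For $\ell\ll D_s$, this improves on all conjunctions of pairwise certificates, which need clearance of order $\ell$ in the worst case. Unless P${}={}$NP, no polynomial-time certificate improves the order $\ell^2/D_s$ uniformly over all teams and parameters.
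\end{abstract}

\section{INTRODUCTION}
A team of robots that covers an area or moves in formation must also avoid collisions and keep its communication links. Barrier certificates \cite{ames} separate these requirements from the task, by correcting a nominal command when it threatens to leave a certified set of states. Such a certificate has to admit a correction that the actuators can deliver. It should also be large, so that it rejects few states from which the team could have been saved.

Wang, Ames, and Egerstedt \cite{source} multiplied pairwise barriers into one function, and proved that any Lipschitz controller obeying the resulting inequality keeps the team safe and connected; however, under an acceleration bound such a controller need not exist (Section \ref{sec:cbf}). Later Boolean compositions \cite{glotfelter,molnar,ong} express richer specifications, but need separate conditions for feasibility under input bounds. Feasibility can be tested at a given state \cite{sah}, predicted one step ahead \cite{yang}, or sought by trimming the safe set \cite{breeden}. Wu et al.\ \cite{wu} showed that the usual pairwise braking barriers accept states with unavoidable collisions, even after any fixed reduction of the assumed braking power. Certificates built on individual backup maneuvers \cite{wang17,chen} are always feasible, but ignore coordinated escapes. Predictive barriers \cite{wabersich,ohnemus,safari} optimize over plans and can capture such escapes; with collision constraints, however, the planning problem is nonconvex. The usual convex restrictions \cite{augugliaro,schoels} are taken around an earlier plan or an initial guess. To our knowledge, no polynomial-time certificate for this problem was known to come closer to the largest safe set than the order of the braking distance $\ell$, uniformly in the team size.

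This paper makes two contributions. The first is a replacement for the main theorem of \cite{source}, for the same dynamics and any fixed required graph (Theorem \ref{thm:main}). The new barrier depends only on the current state, is valid under both actuator bounds, and comes with a smooth safe feedback. It gives up a clearance of only $O(\ell^2/D_s)$ against all controls that use a fixed fraction $\lambda<1$ of the acceleration. Against controls that use all of it, the bound is $O((\ell^2/D_s)\ln^2(D_s/\ell))$ when $\ell\le D_s/2$. The main device is to subtract the squared length of the planned relative path from the linearized collision constraint. The constraint stays convex, and it survives the motion of the point of linearization.

The second contribution is a pair of worst-case lower bounds. For small $\ell/D_s$, conjunctions of pairwise conditions lose $\Omega(\ell)$ (Theorem \ref{thm:kwise}). Losing only a small constant times $\ell^2/D_s$ is NP-hard (Theorem \ref{thm:hard}). The hard instances are planar, have connectivity distance close to $3D_s$, and have $\ell/D_s$ polynomially small in the team size. Validity holds for all parameters, while the gain in size concerns robots whose braking distance is small compared with $D_s$.

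Section \ref{sec:cbf} sets up the model and the measure of conservatism. Section \ref{sec:compose} gives a rule for composing objectives over plans, and Section \ref{sec:main} applies it to robot teams. The lower bounds are proved in Section \ref{sec:limits}, and Section \ref{sec:end} concludes.

\section{Control Barrier Functions and Viable States}\label{sec:cbf}
Consider $\dot x=f(x)+g(x)u$ with $x\in\R^n$, $u\in U$, and smooth $f,g$. As in \cite{source}, barriers are positive on the certified set and zero elsewhere.

\textit{Definition 2.1}: Let $B:\R^n\to[0,\infty)$ be continuous, and smooth on $\cS=\{x\mid B(x)>0\}$. It is a \textit{valid barrier} with gain $\gamma>0$ if
\[
K(x)=\{u\in U\mid L_fB(x)+L_gB(x)u+\gamma B(x)\ge0\}
\]
is nonempty for every $x\in\cS$.

The following invariance property is standard.

\begin{lemma}\label{lem:inv}
A trajectory that starts in $\cS$, and satisfies $u(t)\in K(x(t))$ for almost every $t$ with $x(t)\in\cS$, never leaves $\cS$.
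\end{lemma}
\begin{proof}
Before a first exit time, $e^{\gamma t}B(x(t))$ is nondecreasing. By continuity $B$ is positive at that time, which is a contradiction.
\end{proof}

The team consists of $N\ge2$ robots in $\R^d$, $d\ge1$, with
\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i .
\end{equation}
Norms are Euclidean, $x=(p,v)$, and $U=\{u\mid\|u_i\|\le\alpha\ \forall i\}$. Speeds must not exceed $\beta$, so the braking distance is
\[
\ell=\beta^2/(2\alpha).
\]
Write $\Delta p_{ij}=p_i-p_j$, and likewise for other vectors. All pairs must stay at least $D_s>0$ apart. Pairs joined in the required graph $\cG=(V,E)$ must stay within $D_c$.

\textit{Definition 2.2}: For $\lambda\in(0,1]$ and $\eps\ge0$, a \textit{$(\lambda,\eps)$-motion} is a solution of (\ref{eq:dyn}), with measurable input, along which $\|u_i\|\le\lambda\alpha$, $\|v_i\|\le\beta$, and
\begin{align*}
\|\Delta p_{ij}\|&\ge D_s+\eps &&\text{for all } i\ne j,\\
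\|\Delta p_{ij}\|&\le D_c-\eps &&\text{for all } (i,j)\in E .
\end{align*}
The set $\cV(\lambda,\eps)$ consists of the states with all $\|v_i\|<\beta$ from which such a motion exists on $[0,\infty)$. States in $\cV=\cV(1,0)$ are \textit{viable}.

Apart from states at top speed, $\cV$ is the largest set that any method could certify.

\textit{Definition 2.3}: The \textit{clearance loss} of $\cR\subseteq\cV$ at level $\lambda$ is the infimum of all $\eps$ with $\cV(\lambda,\eps)\subseteq\cR$.

For example, consider the states below top speed from which every pair stays within its limits when all robots brake fully in straight lines. This set has loss at most $2\ell$ at every level.

The set proposed in \cite{source} is not contained in $\cV$. It is defined by $\frac{d}{dt}\|\Delta p_{ij}\|>-2\sqrt{\alpha(\|\Delta p_{ij}\|-D_s)}$ for all pairs, and $\frac{d}{dt}\|\Delta p_{ij}\|<2\sqrt{\alpha(D_c-\|\Delta p_{ij}\|)}$ on edges. Take the path $1$--$2$--$3$, a unit vector $e$, and a small $\sigma>0$. Let robot $2$ rest at the origin, and put
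\[
p_3=-p_1=(D_c-\sigma)e,\qquad v_3=-v_1=\sqrt{3\alpha\sigma}\,e .
\]
All these inequalities hold. Yet at $t=\sqrt{3\sigma/\alpha}$ every input in $U$ gives
\[
e^T\Delta p_{31}\ge2(D_c-\sigma)+6\sigma-3\sigma>2D_c,
\]
so a link has broken. This is the connectivity analogue of \cite[Prop.~7]{wu}. The controller assumed in \cite[Thm.~4.2]{source} therefore need not exist; the feasibility argument in \cite[Lem.~4.1]{source} does not account for the bound on $u$.

\section{Composition of Objectives over Plans}\label{sec:compose}
We keep the product as the AND operator, but let its factors depend on an auxiliary \textit{plan} $z\in\R^q$, and maximize over the plan. The maximizer is an analytic center, similar to the solutions used in barrier-based predictive control \cite{wills}.

Let $b_1,\dots,b_M$ be smooth functions on $\R^n\times\R^q$, and let $Z\subseteq\R^q$ be closed. Put
\[
\Omega=\{(x,z)\mid z\in Z,\ b_\nu(x,z)>0\ \forall\nu\},
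\]
with sections $\Omega_x=\{z\mid(x,z)\in\Omega\}$. Define
\begin{equation}\label{eq:B}
B(x)=\sup_{z\in\Omega_x}\Big(\prod_{\nu=1}^M b_\nu(x,z)\Big)^{1/M},
\end{equation}
and $B(x)=0$ if $\Omega_x$ is empty. The conditions for composability are as follows.

(H1) $\Omega$ is open, and $\Omega_x$ is bounded uniformly for $x$ in bounded sets.

(H2) Each $\Omega_x$ is convex, and $\Psi=-\sum_\nu\ln b_\nu$ has a positive definite Hessian in $z$ on it.

(H3) There are smooth maps $a:\Omega\to U$ and $Y:\Omega\to\R^q$, and $\gamma_0>0$, such that $\dot b_\nu\ge-\gamma_0b_\nu$ on $\Omega$ for all $\nu$, along the vector field $\dot x=f+ga$, $\dot z=Y$.

\begin{theorem}\label{thm:compose}
Under (H1)--(H3), $B$ is continuous on $\R^n$ and smooth on $\cS=\{x\mid\Omega_x\neq\emptyset\}$. There is a smooth $\kappa:\cS\to U$ with $L_fB+L_gB\,\kappa\ge-\gamma_0B$.
\end{theorem}
\begin{proof}
The product vanishes on $\overline\Omega\setminus\Omega$, because $Z$ is closed. For $x\in\cS$, (H1) thus shows that the supremum is attained. By (H2), the maximizer $z^*(x)$ is the unique solution of $\partial_z\Psi=0$ in $\Omega_x$. The set $\cS$ is open, and the implicit function theorem makes $z^*$ and $B$ smooth on it.

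Suppose $x_k\to x$ and $B(x_k)\ge c>0$. By (H1), a subsequence of $z^*(x_k)$ converges to some $z$. The product at $(x,z)$ is at least $c^M$, so $x\in\cS$. Hence $B$ is also continuous at points outside $\cS$.

Let $\kappa(x)=a(x,z^*(x))$. Since $\partial_z\Psi=0$ at $z^*(x)$,
\begin{align*}
\frac{L_fB+L_gB\,\kappa}{B}
&=-\frac{\partial_x\Psi\,(f+g\kappa)+\partial_z\Psi\,Y}{M}\\
&=\frac1M\sum_\nu\frac{\dot b_\nu}{b_\nu}\ge-\gamma_0 .
\end{align*}
\end{proof}

\section{Collision Avoidance and Connectivity Maintenance under Actuator Bounds}\label{sec:main}
We now choose factors for the robot team. One lemma shows that they are composable, and another shows that they certify a large set.

\subsection{Composite Barrier Certificates}
Fix $\lambda\in(0,1)$, and choose a step $h$ and an integer $m$ by
\begin{equation}\label{eq:param}
\Lambda=\frac1\lambda\ln\frac1{1-\lambda},\quad
h=\frac{\ell^2}{5\beta D_s},\quad
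m\ge1+\frac{10\Lambda D_s}{\ell}.
\end{equation}
Then $\Lambda\ge1$ and $(m-1)h\ge\Lambda\beta/\alpha$.

A plan $z$ consists of waypoints $y^2,\dots,y^m\in\R^{dN}$ and numbers $s_{ij}^k\ge0$ for $i<j$ and $0\le k<m$. These sign conditions define $Z$. The state enters through
\[
y^0=p,\qquad y^1=p+hv .
\]
For $k\ge m$ put $y^k=y^m$ and $s^k_{ij}=0$. For $k\ge0$ define
\[
w^k=\frac{y^{k+1}-y^k}{h},\quad a^k=\frac{w^{k+1}-w^k}{h},\quad
L_{ij}^k=h\sum_{l<k}s_{ij}^l .
\]
The factors $b_\nu$ are
\begin{align}
&\alpha^2-\|a_i^k\|^2,\qquad \beta^2-\|w_i^k\|^2, \label{eq:act}\\
&(s_{ij}^k)^2-\|\Delta w_{ij}^k\|^2, \label{eq:cone}\\
&D_c^2-\|\Delta y_{ij}^k\|^2, \label{eq:link}\\
&2\Delta p_{ij}^T\Delta y_{ij}^k-\|\Delta p_{ij}\|^2-(L_{ij}^k)^2-D_s^2 . \label{eq:coll}
\end{align}
Here $0\le k<m$ in (\ref{eq:act})--(\ref{eq:cone}), and $0\le k\le m$ in (\ref{eq:link})--(\ref{eq:coll}). The factors (\ref{eq:act}) are taken for all robots, (\ref{eq:cone}) and (\ref{eq:coll}) for all pairs, and (\ref{eq:link}) for all edges. Thus $M=O(N^2m)$. By (\ref{eq:cone}), $L_{ij}^k$ bounds the length of the planned relative path up to step $k$.

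\begin{lemma}\label{lem:valid}
The factors (\ref{eq:act})--(\ref{eq:coll}) satisfy (H1)--(H3) with $\gamma_0=2/h$.
\end{lemma}
\begin{proof}
(H1) Positivity of (\ref{eq:cone}) forces $s_{ij}^k>0$, so $\Omega$ is open. For bounded $x$, the waypoints are bounded by (\ref{eq:act}). The $s_{ij}^k$ are then bounded by (\ref{eq:coll}) with $k=m$.

(H2) For fixed $x$, the factors (\ref{eq:act}), (\ref{eq:link}) and (\ref{eq:coll}) are concave in $z$. The negative logarithm of (\ref{eq:cone}) is the standard convex barrier of the cone $s>\|\Delta w\|$. Hence $\Omega_x$ and all terms of $\Psi$ are convex. A null direction of the Hessian of $\Psi$ is then null for each term. By the speed terms it changes no $w^k$, and so no waypoint. With $\Delta w$ fixed, $-\ln(s^2-\|\Delta w\|^2)$ has a positive second derivative in $s$. The direction is therefore zero.

(H3) Let each entry of the plan pursue its successor:
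\[
u=a^0,\qquad \dot y^k=w^k,\qquad \dot s_{ij}^k=(s_{ij}^{k+1}-s_{ij}^k)/h .
\]
This flow reflects the classical passage from Euler invariance to continuous-time invariance of convex sets \cite{blanchini}. We have $a^0\in U$, and the equations for $y^0,y^1$ agree with (\ref{eq:dyn}). Moreover $\dot w^k=(w^{k+1}-w^k)/h$ and $\dot a^k=(a^{k+1}-a^k)/h$.

A factor in (\ref{eq:act}) or (\ref{eq:link}) has the form $b=c^2-\|\xi^k\|^2$, with $\|\xi^k\|,\|\xi^{k+1}\|<c$. At the last index this holds because $w^m=a^m=0$ and $y^{m+1}=y^m$. Thus
\[
h\dot b=2\|\xi^k\|^2-2(\xi^k)^T\xi^{k+1}\ge-2b .
\]
Now fix a pair and drop its indices. For (\ref{eq:cone}), the Cauchy--Schwarz inequality gives
\[
h\dot b=2\big[s^ks^{k+1}-(\Delta w^k)^T\Delta w^{k+1}\big]-2b\ge-2b .
\]
Finally, let $b^k$ denote (\ref{eq:coll}), so that $b^{m+1}=b^m$. Since $\dot L^k=s^k-s^0$,
\begin{align*}
\dot b^k={}&2\big[(\Delta w^0)^T(\Delta y^k-\Delta p)+s^0L^k\big]\\
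&+2\big[\Delta p^T\Delta w^k-s^kL^k\big].
\end{align*}
The first bracket accounts for the moving point of linearization. It is nonnegative, because $\|\Delta w^0\|\le s^0$ and $\|\Delta y^k-\Delta p\|\le L^k$. Twice the second bracket equals
\[
(b^{k+1}-b^k)/h+h(s^k)^2\ge-b^k/h .
\]
This proves (H3).
\end{proof}

\begin{lemma}\label{lem:large}
Let $\eps=5\Lambda^2\ell^2/D_s$. Suppose that all $\|v_i\|<\beta$, and that a $(\lambda,\eps)$-motion from $x$ exists on $[0,\Lambda\ell/\beta]$. Then $\Omega_x\neq\emptyset$.
\end{lemma}
\begin{proof}
Let $q(t)$ be the positions along the motion. We first bring the team to rest along the same path by time scaling \cite{hollerbach}. Solve
\[
\dot\phi=\omega,\quad \dot\omega=-\frac\alpha\beta(1-\lambda\omega^2),\quad \phi(0)=0,\quad\omega(0)=1,
\]
until the time $T$ at which $\omega=0$. Then
\begin{align*}
T&=\frac\beta\alpha\int_0^1\frac{d\omega}{1-\lambda\omega^2}
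\le\frac\beta\alpha\int_0^1\frac{d\omega}{1-\lambda\omega}=\frac{\Lambda\beta}\alpha,\\
\phi(T)&=\frac\beta\alpha\int_0^1\frac{\omega\,d\omega}{1-\lambda\omega^2}=\frac{\Lambda\ell}\beta .
\end{align*}
Put $\bar q=q\circ\phi$ on $[0,T]$. Extend it by a constant for $t>T$, and by $p+tv$ for $t<0$. Then $\bar q$ has a Lipschitz derivative and speeds at most $\beta$. Almost everywhere on $[0,T]$,
\[
\|\ddot{\bar q}_i\|\le\lambda\alpha\omega^2+\beta|\dot\omega|=\alpha .
\]
After time $0$, each robot travels at most $\Lambda\ell$.

Next we sample this motion. Define a plan $z'$ by
\[
y^k=\bar q((k-1)h)+hv,\qquad s_{ij}^k=\|\Delta w_{ij}^k\| .
\]
This gives $y^0=p$ and $y^1=p+hv$. Since $(m-1)h\ge T$, it also gives $y^k=y^m$ for $k\ge m$. The vectors $w^k$ and $a^k$ are averages of $\dot{\bar q}$ and $\ddot{\bar q}$, so (\ref{eq:act}) and (\ref{eq:cone}) are nonnegative.

Each $\Delta y_{ij}^k$ is within $2h\beta$ of a value of $\Delta q_{ij}$, and $\eps\ge5h\beta$. On edges, therefore, $\|\Delta y_{ij}^k\|\le D_c-3h\beta$, and (\ref{eq:link}) is at least $9h^2\beta^2$.

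For (\ref{eq:coll}), put $A=\sqrt{D_s^2+8\Lambda^2\ell^2}\le D_s+4\Lambda^2\ell^2/D_s$. Then $D_s+\eps\ge A+5h\beta$, so $\|\Delta y^k\|\ge A+3h\beta$. Also
\[
\|\Delta y^k-\Delta p\|\le L^k\le2(\Lambda\ell+h\beta).
\]
The factor (\ref{eq:coll}) equals
\begin{align*}
&\|\Delta y^k\|^2-\|\Delta y^k-\Delta p\|^2-(L^k)^2-D_s^2\\
&\quad\ge(A+3h\beta)^2-8(\Lambda\ell+h\beta)^2-D_s^2\\
&\quad=h\beta(6A-16\Lambda\ell)+h^2\beta^2\ \ge\ h^2\beta^2,
\end{align*}
where we used $6\sqrt8>16$.

It remains to make (\ref{eq:act}) and (\ref{eq:cone}) strictly positive. They are positive for the braking plan $z''$ given by $w^k=(1-k/m)v$ and $s_{ij}^k=3\beta$, since $\|v_i\|<\beta\le mh\alpha$. The function $s-\|\Delta w\|$ and the factors (\ref{eq:act}), (\ref{eq:link}), (\ref{eq:coll}) are concave in $z$. Hence $(1-\vartheta)z'+\vartheta z''\in\Omega_x$ for small $\vartheta>0$.
\end{proof}

These two lemmas lead to the main theorem.

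\begin{theorem}\label{thm:main}
Let the team size, the dimension, the graph $\cG$ and the parameters $\alpha,\beta,D_s,D_c>0$ be arbitrary. Let $\lambda\in(0,1)$ and $\gamma>2/h$, and define $B$ by (\ref{eq:B})--(\ref{eq:coll}).

(a) $B$ is a valid barrier with gain $\gamma$ for (\ref{eq:dyn}) with inputs in $U$, and there is a smooth feedback $\kappa(x)\in K(x)$ on $\cS$. From any state in $\cS$, any control with $u\in K(x)$ keeps, for all time, all distances above $D_s$, all required links below $D_c$, and all speeds below $\beta$.

(b) The certified set satisfies
\[
\cV\big(\lambda,\ 5\Lambda^2\ell^2/D_s\big)\subseteq\cS\subseteq\cV .
\]

(c) If $\ell\le D_s/2$ and $\lambda=1-\ell/D_s$, then also
\[
\cV\big(1,\ 36(\ell^2/D_s)\ln^2(D_s/\ell)\big)\subseteq\cS .
\]

(d) For rational data, there is an algorithm, polynomial in the input length and $m$, that accepts only states of $\cS$ and accepts every state in the left-hand set of (b), and of (c) when it applies.
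\end{theorem}
\begin{proof}
Lemma \ref{lem:valid} and Theorem \ref{thm:compose} give validity and $\kappa$. Lemma \ref{lem:inv} gives invariance of $\cS$, and bounded inputs exclude finite escape times. The factors with $k=0$ include $\beta^2-\|v_i\|^2$, $\|\Delta p_{ij}\|^2-D_s^2$ and, on edges, $D_c^2-\|\Delta p_{ij}\|^2$. This proves (a) and $\cS\subseteq\cV$. Lemma \ref{lem:large} completes (b).

For (c), note that $\Lambda\le2\ln(D_s/\ell)$. A state in the left-hand set thus has a $(1,9\Lambda^2\ell^2/D_s)$-motion $q$. The curve
\[
\tilde q(t)=\lambda q(t)+(1-\lambda)(p+tv)
\]
starts from the same state, with accelerations at most $\lambda\alpha$ and speeds at most $\beta$. For $t\le\Lambda\ell/\beta$,
\[
\|\tilde q_i-q_i\|\le2(1-\lambda)\beta t\le2\Lambda^2\ell^2/D_s .
\]
So $\tilde q$ is a $(\lambda,5\Lambda^2\ell^2/D_s)$-motion on this interval, and Lemma \ref{lem:large} applies.

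For (d), let $P$ denote polynomials in the input length and $m$. The factors are quadratic in $z$ with coefficients of bit length at most $P$. The set $\Omega_x$ and the plans $z',z''$ of Lemma \ref{lem:large} lie within distance $2^P$ of the origin. The factors (\ref{eq:link})--(\ref{eq:coll}) at $z'$ are at least $h^2\beta^2\ge2^{-P}$. The factors (\ref{eq:act})--(\ref{eq:cone}) at $z''$ are positive rationals of bit length at most $P$. One may therefore take $\vartheta=2^{-P}$, and $\Omega_x$ contains a ball of radius $2^{-P}$ whenever that lemma applies. Membership in $\Omega_x$ can be checked exactly, and a violated quadratic or cone inequality yields a separating hyperplane. The ellipsoid method \cite{gls} then finds a point of $\Omega_x$ within a polynomial time bound. Accept exactly when it does.
\end{proof}

For instance, $\lambda=1/2$ gives a loss below $10\ell^2/D_s$ with $m=O(1+D_s/\ell)$, for any number of robots. The loss is not a fixed buffer around each robot. If all robots share a velocity of norm below $\beta$, and the distance constraints hold strictly, then the waypoints of $z''$ with small $s_{ij}^k>0$ show that $x\in\cS$.

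\subsection{Minimally Invasive Controller}
Let $\hat u(x)\in U$ be a locally Lipschitz nominal controller. Its least-squares projection onto $K(x)$, as proposed in \cite{source}, is now a feasible convex program at every $x\in\cS$. There is also an explicit filter. Put
\[
\psi(x,u)=L_fB+L_gB\,u+\gamma B,\quad \rho=\max\{0,-\psi(x,\hat u)\}.
\]
Since $\psi(x,\kappa)\ge(\gamma-2/h)B>0$, the controller
\[
u^*=\hat u+\frac{\rho}{\rho+\psi(x,\kappa)}\,(\kappa-\hat u)
\]
is locally Lipschitz on $\cS$ and takes values in $U$. It equals $\hat u$ when $\hat u\in K(x)$. Otherwise $\psi(x,u^*)=0$, because $\psi$ is affine in $u$. Thus $u^*\in K(x)$ throughout $\cS$.

\subsection{Changing Connectivity Graphs}
Given several allowable graphs, build one barrier for each. Enforce one barrier at a time, and switch only to a barrier that is positive at the current state, finitely often on bounded intervals. Applying Theorem \ref{thm:main}(a) between switches shows that, from any state in the union of the certified sets, the team stays safe and always realizes an allowable graph. Parts (b) and (c) compare this union only with motions that keep a single graph.

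\section{Limits of Barrier Certificates}\label{sec:limits}
We show that the loss in Theorem \ref{thm:main} cannot be reached by testing small subteams, and that improving its order is NP-hard.

\subsection{Conjunctions of Subteam Conditions}
\textit{Definition 5.1}: A set of states is \textit{$k$-wise} if it has the form $\bigcap_{|I|=k}\{x\mid x_I\in\cR_I\}$. Here $x_I$ is the state of the subteam $I$, and the sets $\cR_I$ are arbitrary.

Products of nonnegative pairwise barriers, minima of pairwise barriers, and the straight-line braking set of Section \ref{sec:cbf} all give $2$-wise sets. The next proof uses a compressed row of robots, as \cite{wu} does for one particular barrier.

\begin{theorem}\label{thm:kwise}
Let $E=\emptyset$, $k\ge2$, $\lambda\in(0,1]$ and $n=\lceil4k/\lambda\rceil$. If $N>n$ and $\ell<D_s/n$, then every $k$-wise set $\cR\subseteq\cV$ has clearance loss at least $\ell/(8n)$ at level $\lambda$.
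\end{theorem}
\begin{proof}
Let $\eps=\ell/(8n)$ and let $e$ be a unit vector. Define $x$ by
\[
p_i=i(D_s+2\eps)e,\quad v_i=\beta(1/2-i/n)e,\quad 0\le i\le n,
\]
with any other robots at rest and far from all others.

Consider any input and the time $t=\beta/(2\alpha)$, for which $\beta t=\ell$ and $\alpha t^2=\ell/2$. The vector $p_{i+1}-p_i$ is then within $\ell/2$ of $(D_s+2\eps-\ell/n)e$, so its $e$-component is positive. If there is no collision, this component is at least $\sqrt{D_s^2-\ell^2/4}\ge D_s-\ell^2/(4D_s)$. Summing gives $e^T(p_n-p_0)>nD_s-\ell/4$. But the input bound gives
\[
e^T(p_n-p_0)\le n(D_s+2\eps)-\ell+\ell/2=nD_s-\ell/4 .
\]
Hence $x\notin\cV$.

Now fix $I$ with $|I|=k$. Change $x$ by placing the robots outside $I$ at rest and far from all others. What is left of the row splits into runs of at most $k$ consecutive robots. Accelerate each robot uniformly to the mean velocity of its run, during a time $\ell/(4\beta)$. This takes acceleration at most $4k\alpha/n\le\lambda\alpha$, and shortens each gap in a run by exactly $\eps$. Then brake each run rigidly at rate $\lambda\alpha$. No robot travels more than $\ell/8+\ell/(4\lambda)<D_s/2$, while different runs start at least $2D_s+4\eps$ apart. So the changed state lies in $\cV(\lambda,\eps)$.

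If $\cV(\lambda,\eps)\subseteq\cR$, it follows that $x_I\in\cR_I$ for every $I$. Then $x\in\cR\subseteq\cV$, a contradiction.
\end{proof}

\subsection{Polynomial-Time Certificates}
A hypergraph is $J$-colorable if its vertices can be given $J$ colors with no monochromatic edge. We use two known results.
\begin{itemize}
\item For every constant $J\ge2$, it is NP-hard to distinguish $2$-colorable $4$-uniform hypergraphs from those that are not $J$-colorable \cite{ghs}.
\item For every $J$ there is a $Q$ such that each $J$-coloring of $\{1,\dots,Q\}$ has a monochromatic arithmetic progression of eight distinct terms \cite{vdw}.
\end{itemize}

\begin{theorem}\label{thm:hard}
For each $\lambda\in(0,1]$ there is $c>0$ such that it is NP-hard to distinguish
\[
x\in\cV(\lambda,c\,\ell^2/D_s)\qquad\text{from}\qquad x\notin\cV .
\]
The input consists of $\cG$ and rational $x,\alpha,\beta,D_s,D_c$. Hardness holds with $d=2$, $\cG$ connected, $2D_s<D_c<3D_s$ and $1\le D_s/\ell\le N$.
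\end{theorem}

The reduction uses rows of four robots whose ends are linked, with $D_c$ slightly below $3D_s$. Such a row must buckle, so its robots cannot all have the same height. Long taut chains carry these heights, which act as colors, from row to row.

\begin{proof}
We take $D_s=1$. Implied constants depend only on $\lambda$.

\textit{Step 1: constants.} For $\xi\in\R^4$ put $d_j=\xi_{j+1}-\xi_j$ and
\[
\Phi(\xi)=\frac12\sum_{j=1}^3d_j^2-\frac16\Big(\sum_{j=1}^3d_j\Big)^2 .
\]
This quadratic form is nonnegative. It vanishes exactly when the second differences $(d_2-d_1,d_3-d_2)$ vanish. Suppose four points have heights $\xi_j=O(\delta)$ and consecutive horizontal gaps $1+\eta-d_j^2/2+O(\delta^4)$, where $\eta=O(\delta^2)$. Expanding square roots for small $\delta$, the distances between neighbors and between the two ends are, respectively,
\begin{equation}\label{eq:row}
1+\eta+O(\delta^4),\qquad 3+3\eta-\Phi(\xi)+O(\delta^4).
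\end{equation}

Let $\pi=(0,1,3,7)$, with second differences $(1,2)$. Let $\chi\in\{0,1\}^4$ be nonconstant. Its second differences form a nonzero integer vector in $[-2,2]^2$. If the second entry is $\pm2$, the first has the opposite sign. This vector is therefore not a multiple of $(1,2)$. Hence there is an absolute $c_0>0$ with
\begin{equation}\label{eq:pd}
\Phi(F\pi+G\chi)\ge c_0(F^2+G^2)\quad\text{for all }F,G\in\R .
\end{equation}
Choose a rational $\mu>0$ with $2\mu\le c_0(\lambda/32)^2$. Next choose an integer $J\ge2$ such that $\theta=2/J$ satisfies $27\theta^2\le\mu$. Finally, take $Q$ from \cite{vdw} for $J$ colors.

\textit{Step 2: chains and tests.} Let $H$ be a $4$-uniform hypergraph with at least one edge, which is either $2$-colorable or not $J^Q$-colorable. Order each edge arbitrarily. There will be one \textit{chain} of robots for each pair $(\nu,r)$, where $\nu$ is a vertex and $1\le r\le Q$. Let $n$ be the number of chains. For each edge $(\nu_1,\dots,\nu_4)$ and integers $a,b\ge1$ with $a+7b\le Q$, the ordered quadruple of chains $(\nu_j,a+b\pi_j)$, $j=1,\dots,4$, is a \textit{test}.

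If $H$ is not $J^Q$-colorable, then every $J$-coloring of the chains has a monochromatic test. This is the usual argument for colorings of products \cite{elzahar}. The coloring assigns to each vertex a map $\{1,\dots,Q\}\to\{1,\dots,J\}$. The four vertices of some edge receive the same map, and that map is constant on some progression $a,a+b,\dots,a+7b$.

\textit{Step 3: reference positions.} The chains run upward from height $0$ through $S$ horizontal \textit{stages}, each of height $2R^4$. At each stage boundary they have robots on the $n$ \textit{lanes} with abscissae $R^3,2R^3,\dots,nR^3$, one chain per lane. A stage is either a \textit{swap} of two adjacent lanes or a \textit{meeting} of the first four lanes. A \textit{round} handles every test in turn. It brings the chains of the test, in order, to the first four lanes by at most $4n$ swaps, and then holds a meeting. We stack $2Jn$ rounds, so $S$ is polynomial in the size of $H$. Put $R=CS$, with $C$ a sufficiently large even constant, and
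\[
\delta=R^{-12},\quad D_c=3-\mu\delta^2,\quad \alpha=\delta,\quad\beta=(Q+2)\delta .
\]

Consecutive robots of a chain are joined by a required link, of reference length exactly $L_0=3-\delta^{3/2}$. To \textit{connect} two points at distance $\varrho=\Theta(R^4)$, use two straight legs of $\lceil\varrho/(2L_0)\rceil$ links each. A leg exceeds $\varrho/2$ by less than $L_0$. So the legs make an angle $O(R^{-2})$ with the segment between the points, and stay within $O(R^2)$ of it. The stages are built as follows.
\begin{itemize}
\item A chain that takes no part in a stage connects the two ends of its lane.
\item In a swap, consider the diagonals of the rectangle between the two lanes. Lay a straight run of links along the middle half of each diagonal, up to one link at either end. Let one run have a robot at the crossing point, and the other the midpoint of a link. Connect the ends of the runs to the corresponding corners.
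\item In a meeting, the chain on lane $j\le4$ has a robot at mid-height with abscissa $\frac52R^3+j-\frac52$. Connect it to both ends of its lane. Add a required link between the first and fourth of these \textit{meeting robots}.
\end{itemize}
Add a base of robots at $(2j,-2)$, $0\le j\le R^{12}$. Link consecutive base robots, and link the first robot of each chain to the base robot below it. Then $\cG$ is connected, and $N$ is polynomial in the size of $H$. Since $\ell=(Q+2)^2\delta/2$, we have $1\le1/\ell\le N$.

We claim that, except for neighboring robots of a meeting, all reference positions are at least $1+1/(2R)$ apart. Only robots on different chains need checking. The abscissa of each chain is a function of height with slope $O(1/R)$. A robot whose horizontal gap to another chain is at least $1+1/R$ is thus at distance at least
\[
\frac{1+1/R}{\sqrt{1+O(R^{-2})}}\ge1+\frac1{2R}
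\]
from that whole chain. In a meeting, neighboring chains diverge from mid-height with slopes differing by $1/R+O(R^{-2})$. Their gap at vertical distance $y$ from mid-height is at least $1+y/(2R)$, and all their robots other than the meeting robots have $y\ge2$. The only other gaps below $1+1/R$ occur near the crossing of two runs in a swap. There the heights of robots on the two runs differ by at least $(L_0/2)(1-O(R^{-2}))>1.4$. The claim follows.

\textit{Step 4: the initial state.} Let $F(t)=t-1$ on $[0,1]$. Afterwards let $F$ decelerate at rate $\lambda/(4Q)$ and then remain at rest. Let $G(0)=\dot G(0)=0$, with $\ddot G=\lambda/4$ on $[0,1]$, $\ddot G=-\lambda/4$ on $[1,2]$, and $G$ constant afterwards. Both functions are bounded. Since $|F|\ge1/2$ for $t\le1/2$ and $G\ge\lambda/32$ for $t\ge1/2$,
\begin{equation}\label{eq:FG}
F(t)^2+G(t)^2\ge(\lambda/32)^2\quad\text{for all }t\ge0 .
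\end{equation}

Put $\eps=\mu\delta^2/10$. Then $\eps=c\,\ell^2$ with $c=2\mu/(5(Q+2)^4)$. Any assignment of values $\chi_\nu\in\{0,1\}$ to the vertices defines the following motion. The base rests. Every robot of the chain $(\nu,r)$ is displaced vertically from its reference position by
\[
\delta\,\big(rF(t)+\chi_\nu G(t)\big).
\]
In each meeting, let $\xi(t)$ be the four vertical displacements. Shift the last three meeting robots horizontally, so that the horizontal gaps are $1+2\eps-d_j(t)^2/2$. These shifts and their first two derivatives are $O(\delta^2)$.

The state of this motion at $t=0$ does not depend on $\chi$, and its velocities are rational. Let $x$ be this state, with each position rounded to a rational point within $\delta^3$. The instance is computable in polynomial time.

\textit{Step 5: if $H$ is $2$-colorable, then $x\in\cV(\lambda,\eps)$.} Use the motion of Step 4 for a proper coloring $\chi$. Accelerations are at most $\lambda\delta/2+O(\delta^2)\le\lambda\alpha$. Speeds are at most $(Q+1)\delta+O(\delta^2)<\beta$. In a meeting,
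\[
\xi=\delta\big(aF\cdot(1,1,1,1)+bF\pi+G\,(\chi_{\nu_1},\dots,\chi_{\nu_4})\big).
\]
As $b\ge1$, (\ref{eq:pd}) and (\ref{eq:FG}) give $\Phi(\xi)\ge2\mu\delta^2=20\eps$. By (\ref{eq:row}), neighbors in the meeting are $1+2\eps+O(\delta^4)$ apart. Its ends are at most $D_c-4\eps+O(\delta^4)$ apart.

Links of a chain have length $L_0+O(\delta^2)\le D_c-2\eps$. Links involving the base have length $2+O(\delta)$. All displacements are $O(\delta)$, so by Step 3 all other pairs stay at least $1+2\eps$ apart. Adding the constant rounding offsets changes distances by at most $2\delta^3$. The result is a $(\lambda,\eps)$-motion from $x$.

\textit{Step 6: if $H$ is not $J^Q$-colorable, then $x\notin\cV$.} Suppose that some input in $U$ satisfies all distance constraints at $t=1$. Let $\sigma_i$ be the displacement of robot $i$ from its reference position at that time, and $\zeta_i$ its vertical component. The point $p_i+v_i$ is within $O(\delta^2)$ of the reference position, and the input contributes at most $\delta/2$. Hence $\|\sigma_i\|\le\delta$.

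Consider a link of a chain from $i$ up to $i'$, with reference direction $e$. Projecting its constraint on $e$ gives
\[
e^T(\sigma_{i'}-\sigma_i)\le D_c-L_0\le\delta^{3/2}.
\]
Sum this along any part of a straight leg or run. There are $O(R^4)$ links, and $e$ is within $O(1/R)$ of the vertical. So $\zeta$ rises by at most $O(R^4\delta^{3/2}+\delta/R)=O(\delta/R)$. A chain has at most $5S$ straight pieces. For $C$ large, it follows that
\begin{equation}\label{eq:mono}
\zeta_j-\zeta_i\le\theta\delta/2\quad\text{if $j$ lies above $i$ on a chain.}
\end{equation}

Call a round \textit{bad} for a chain if two of its robots in that round have values of $\zeta$ differing by more than $\theta\delta$. By (\ref{eq:mono}), this difference is a drop in the upward direction. Between two successive such drops, $\zeta$ rises by at most $\theta\delta/2$. So $k\ge1$ bad rounds force a net drop of more than $k\theta\delta/2$. Since $|\zeta_i|\le\delta$, we get $k<4/\theta=2J$. Among the $2Jn$ rounds, one is therefore bad for no chain.

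Split $[-\delta,\delta]$ into $J$ intervals of length $\theta\delta$. Color each chain by the interval that contains $\zeta$ at its first robot in that round. By Step 2, some test is monochromatic. At its meeting in that round, the four displacements $\xi_j$ differ by at most $3\theta\delta$, so
\[
\Phi(\xi)\le\tfrac{27}2\theta^2\delta^2\le\mu\delta^2/2 .
\]
The horizontal gaps in the meeting are positive. Collision avoidance makes them at least $\sqrt{1-d_j^2}=1-d_j^2/2+O(\delta^4)$. By (\ref{eq:row}) with $\eta=0$, the ends of the meeting are at distance at least $3-\mu\delta^2/2-O(\delta^4)>D_c$. Their required link is broken, a contradiction.

Steps 5 and 6, together with \cite{ghs} for $J^Q$ colors, prove the theorem.
\end{proof}

Fix $\lambda<1$, and consider algorithms that accept only viable states and run in time polynomial in the input length and $D_s/\ell$. Theorem \ref{thm:main} gives one with loss $O(\ell^2/D_s)$ on all instances. By Theorem \ref{thm:hard}, none has loss below $c\,\ell^2/D_s$ on all instances, unless P${}={}$NP. For $\lambda=1$ and $\ell\le D_s/2$, the two bounds differ by a factor $O(\ln^2(D_s/\ell))$.

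\section{Conclusion and Future Work}\label{sec:end}
Maximizing a product of constraints over a convex family of plans gives a barrier for safety and connectivity that is valid under acceleration and speed bounds, for every team of double integrators and every fixed required graph. At each level $\lambda<1$ its clearance loss is $O(\ell^2/D_s)$. In the worst case, pairwise conjunctions cannot reach this order as $\ell/D_s\to0$, and polynomial-time certificates cannot improve it unless P${}={}$NP.

The barrier is centralized, and it has not been tested on hardware. When $\ell$ is comparable to $D_s$ or larger, our bound is weaker than the loss $2\ell$ of straight-line braking, and the best possible loss is not determined here. It also remains open whether the logarithm at $\lambda=1$ is needed, whether hardness persists for fixed $\ell/D_s$, and how closely one can match motions that switch graphs.

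\end{document}
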